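# Dynamical Unbalanced Optimal Transport over Linear Systems: Hidden Convexity and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when dynamical unbalanced optimal transport can be solved in high dimension. We consider linear dynamics, convex constraints, the Wasserstein–Fisher–Rao running cost and finitely supported marginals.

Suppose first that the growth rate is free and the zero input is admissible. Eliminating the mass of a particle leaves a non-convex function of its input. We prove that a monotone transform of this function is convex below a sharp energy threshold, and that inputs above the threshold are never needed. Consequently, an alternating scheme converges to the global optimum at a universal linear rate. With $O(\epsilon^{-1/2}\log^2(2/\epsilon))$ minimum-energy problems per pair of atoms and one linear program, it matches the marginals exactly, with a cost error of at most $\epsilon$ times the total mass.

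If instead the input drives the growth rate, approximating the optimal cost is NP-hard, even for a time-varying single-input system and two Dirac masses. For constraint sets of radius $R\ge1$, we give a scheme that uses $(5R/\epsilon)^{\lceil 6R\rceil}$ convex problems per pair and allows a small error in the terminal mass. Exponential dependence on $R$ is necessary under the gap exponential time hypothesis.

**Keywords:** Optimal transport, linear systems, hidden convexity, computational complexity

## I. Introduction

Optimal transport (OT) is a standard tool for steering populations of dynamical agents. For linear agents it is well understood [1], [2]. In particular, a large state dimension is harmless when the marginals are finitely supported. One solves a convex minimum-energy problem for each pair of atoms, and then a linear program.

Populations also grow and decay. Unbalanced optimal transport (UOT) accounts for this through a growth rate, the basic model being the Wasserstein–Fisher–Rao (WFR), or Hellinger–Kantorovich, distance [3]–[5]. Its computation rests on a closed formula for the cost between two Dirac masses. That formula is specific to the unconstrained single integrator.

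Wu and Rantzer [6], [7] brought system dynamics and constraints on the input and the growth rate into UOT. They established a duality with smooth subsolutions of a Hamilton–Jacobi–Bellman (HJB) equation and derived an augmented Lagrangian method from it. The unknown of this method is a function on the state space, and [6] leaves the resulting dimensionality issue open. Passing to single particles does not by itself resolve the issue. The running cost of a particle is multiplied by its mass, so its optimal control problem is non-convex even for linear dynamics.

Two recent works avoid a state grid in special cases. Ying et al. [8] treat general growth penalties for the single integrator, where particles move along straight lines. Nakashima et al. [9] treat discrete-time linear systems with Gaussian references and entropic endpoint penalties. We know of no global guarantee or hardness result for UOT over linear systems with constrained inputs.

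In this paper, we provide both, for the WFR running cost and finitely supported marginals.

- **Free growth is tractable.** If the growth rate is unconstrained and the zero input is admissible, the particle problem has a hidden convexity (Theorem 1). This reduces UOT to a number of balanced problems that does not depend on the dimension (Theorem 2). Unless P = NP, the dependence on $1/\epsilon$ cannot be made polylogarithmic (Theorem 3).
- **Growth driven by the input is hard.** This coupling is the distinctive feature of [6], [7]. For time-varying systems, it makes the cost NP-hard to approximate (Theorem 4).
- **The size of the constraint set governs the difficulty.** For a fixed radius, a number of convex problems polynomial in $1/\epsilon$ suffices in every dimension, up to a small error in the terminal mass (Theorem 5).

*Notations:* The total mass of a measure $\mu$ is $|\mu|$, and $T_\#\mu$ is its push-forward by $T$. Function spaces and unlabelled time integrals are over $[0,1]$, and $\|\cdot\|$ is the $L^2$ norm. The space $H_0^1$ consists of the $H^1$ functions that vanish at both ends. Constants in $O(\cdot)$ are absolute unless stated otherwise.

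## II. Problem setting

Consider the system
$$\dot x=f(t,x,u)=f_0(t,x)+f_1(t,x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
Here $f_0,f_1$ are Borel, bounded at $x=0$, and Lipschitz in $x$ uniformly in $t$. The system is *linear* if $f=A(t)x+B(t)u$. Let $F(t)\subseteq\mathbb R^m\times\mathbb R$ be closed convex sets that depend measurably on $t$. Let $\mu_0,\mu_1$ be finite non-negative measures with compact support, and put $M=|\mu_0|+|\mu_1|$.

**Problem 1 (Primal problem).** Find
$$\mathcal V=\inf\int_0^1\!\!\int\Big(|u(t,x)|^2+\tfrac14w(t,x)^2\Big)\,d\mu_t\,dt .$$
The infimum is over Borel fields $(u,w)(t,x)\in F(t)$ and narrowly continuous curves of non-negative measures from $\mu_0$ to $\mu_1$. Each curve must be supported in some compact set and satisfy, in the sense of distributions,
$$\partial_t\mu+\nabla\cdot(\mu f(t,x,u))=w\mu. \tag{2}$$

The usual WFR Lagrangian $\frac12(|u|^2+\delta^2w^2)$ takes this form after rescaling the input and the cost. We study two kinds of constraints.

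**Assumption H1 (Free growth).** $F(t)=U(t)\times\mathbb R$, and $0\in U(t)$.

**Assumption H2 (Bounded constraints).** For some $R\ge1$, we have $|u|^2+w^2/4\le R^2$ on every $F(t)$.

Assumption H2 allows couplings such as $w=g(t)^\top u$.

Under H1, let $\mathcal U$ be the set of $u\in L^2$ with $u(t)\in U(t)$ a.e. Let $\mathcal K(x,y)\subseteq\mathcal U$ be the set of inputs that steer (1) from $x$ to $y$. Our building block is the balanced *minimum-energy problem* with a positive weight $\omega$:
$$\min\Big\{\int\omega(t)|u(t)|^2dt:\ u\in\mathcal K(x,y)\Big\}. \tag{3}$$
For linear systems, $\mathcal K(x,y)$ is closed and convex, so (3) is a convex problem. If moreover $U(t)=\mathbb R^m$, it is solved by a weighted controllability Gramian.

Statements about running time refer to *piecewise constant instances*. In these, $\dot x=B(t)u$, the marginals are finitely supported, the matrix $B(t)$ and the polyhedron $F(t)$ are constant on finitely many intervals, and all data are rational.

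## III. Relaxation

We first pass from measures to particles. This step follows the conic formulations of UOT [4], [10], [11] and the path-space formulation in [7].

**Definition 1 (Arc).** An arc is a triple $(x,u,r)$ of functions of time, with $0\le r\in H^1$, such that (1) and $(u,2\dot r/r)\in F(t)$ hold a.e. on $\{r>0\}$. Its mass is $r^2$, and its energy is
$$E(u,r)=\int\big(\dot r^2+r^2|u|^2\big)\,dt.$$

**Lemma 1.** *Every solution of (2) that is admissible in Problem 1 and has finite cost can be written as $\mu_t=\int r(t)^2\delta_{x(t)}\,d\sigma$, where $\sigma$ is a measure on arcs and the cost equals $\int E\,d\sigma$. Conversely, let $\sigma$ be a measure on arcs that stay in a compact set, with $\int(r(0)^2+E)\,d\sigma<\infty$. Then this formula gives an admissible solution between its endpoints, with cost at most $\int E\,d\sigma$.*

For the rest of this section, assume H1. We normalize an arc by $r(0)=\kappa^{-1/2}$ and $r(1)=\kappa^{1/2}$, and call $\kappa>0$ its *gain*. Letting its initial mass die and its terminal mass be born, both with zero input, would cost $\kappa^{-1}+\kappa$. We measure the saving obtained by transport through the *affinity*
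$$a_\kappa(u)=\tfrac12\Big(\kappa^{-1}+\kappa-\min_rE(u,r)\Big). \tag{4}$$
The minimizing $r$ solves
$$\ddot r=|u|^2r,\qquad r(0)=\kappa^{-1/2},\quad r(1)=\kappa^{1/2}. \tag{5}$$

**Problem 2 (Relaxed problem).** Maximize $\int a_\kappa(u)\,d\pi$ over non-negative measures $\pi$ on triples $(x,u,\kappa)\in\mathbb R^n\times\mathcal U\times(0,\infty)$ such that
$$x_\#(\kappa^{-1}\pi)\le\mu_0,\qquad y_\#(\kappa\pi)\le\mu_1. \tag{6}$$
Here $y$ is the state reached from $x$ under $u$. We call such a $\pi$ a *plan*.

**Lemma 2.** *Under H1, $\mathcal V=M-2\sup_\pi\int a_\kappa(u)\,d\pi$. Every plan yields a solution from $\mu_0$ to $\mu_1$ with cost at most $M-2\int a_\kappa(u)\,d\pi$.*

Both lemmas are proved in the Appendix. Since the constraints (6) are inequalities, only inputs with positive affinity are needed.

## IV. Hidden Convexity

Problem 2 is linear, but it requires maximizing $a_\kappa$ over $\mathcal K(x,y)$. The difficulty is that a particle can shrink before it moves and grow back afterwards. Different times at which to shrink compete with one another.

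Our main result shows that this competition destroys convexity only for inputs that are never needed. The result does not involve the dynamics. Its proof is deferred to the Appendix.

**Theorem 1.** *For every $\kappa>0$ and $m\ge1$, the set*
$$\{u\in L^2([0,1];\mathbb R^m):\ a_\kappa(u)>-\tfrac12\}$$
*is convex, and $\sqrt{1+2a_\kappa}$ is concave on it. The threshold is sharp: $\{a_\kappa>c\}$ is non-convex for every $c<-\frac12$.*

Write $\Gamma_\kappa(x,y)=\sup_{u\in\mathcal K(x,y)}a_\kappa(u)$. For the unconstrained single integrator, this is the kernel $\cos\min(|x-y|,\pi)$ of [3], [4].

**Corollary 1.** *Assume H1 and a linear system. Then:*

1. *$\sqrt{1+2\Gamma_\kappa}$ is concave on the convex set $\{\Gamma_\kappa>-\frac12\}$.*
2. *Every local maximizer of $a_\kappa$ on $\mathcal K(x,y)$ with $a_\kappa>-\frac12$ is a global maximizer.*
3. *If $\Gamma_\kappa(x,y)>-\frac14$, the maximizer exists and is unique.*

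To explain the proof, we remove $\kappa$ by a Liouville transformation. Set
$$\ell(t)=\kappa^{-1/2}(1-t)+\kappa^{1/2}t,\qquad \tau=\kappa^{1/2}t/\ell(t),$$
so that $d\tau=\ell^{-2}dt$. Put $r(t)=\ell(t)h(\tau)$ and $v(\tau)=\ell(t)^2u(t)$. Then
$$\int\dot r^2dt=\kappa^{-1}+\kappa-2+\int h'^2d\tau,\qquad \int r^2|u|^2dt=\int h^2|v|^2d\tau .$$
Hence
$$a_\kappa(u)=1-\tfrac12j(v),\qquad j(v):=\min_{h(0)=h(1)=1}\int\big(h'^2+|v|^2h^2\big)\,d\tau. \tag{7}$$
The map $u\mapsto v$ is a linear isomorphism of $L^2$. We call the minimizer $h$ in (7) the *profile* of $v$. The second variation of $j$ is controlled by the following inequality.

**Lemma 3.** *Let $h$ be the profile of $v$, and put $d\nu=h^2|v|^2d\tau$. If $\eta\in H_0^1$ has range $[c-b,c+b]$, then*
$$\int h^2\eta'^2\,d\tau\ \ge\int\big(3b^2+(\eta-c)^2\big)\,d\nu+(3-j(v))(3b^2+c^2). \tag{8}$$

The proof unfolds the path of $\eta$ along the sides of a regular hexagon. The inequality resembles the spectral gap estimates for symmetric convex bodies in [12], but those estimates are not used.

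## V. A Numerical Algorithm

Assume H1, and let $\mu_0,\mu_1$ have $N_0,N_1$ atoms. Fix $\epsilon\in(0,1]$ and set $\xi=10^{-5}\epsilon$. Choose a rational $\lambda\in[1+\sqrt\epsilon/2,\,1+\sqrt\epsilon]$. Let $\mathcal G$ be the smallest set of consecutive integer powers of $\lambda$ whose convex hull contains $[\epsilon/6,6/\epsilon]$.

The algorithm minimizes $E$ alternately in $u$ and $r$, starting from the mass profile of pure death and birth. To allow for rounding, a *weight for $r$* means any $\omega$ with $r^2\le\omega\le(1+\xi)r^2$.

> **Algorithm 1 (Alternating minimization)**
>
> For every pair of atoms $(x,y)$ and every $\kappa\in\mathcal G$:
>
> 1. Set $r(t)^2=\kappa^{-1}(1-t)^2+\kappa t^2$, and let $u^0$ solve (3) with a weight for $r$. If (3) is infeasible or its value exceeds $2(1+\xi)$, discard $(x,y,\kappa)$.
> 2. For $k=1,\dots,\lceil1600\log(2/\epsilon)\rceil$, solve (5) with $u=u^{k-1}$, and let $u^k$ solve (3) with a weight for this $r$.
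>
> Finally, solve the linear program obtained by restricting Problem 2 to the last iterates.

**Theorem 2.** *Assume H1, a linear system and finitely supported marginals.*

*(a) Every discarded triple has $\Gamma_\kappa(x,y)<0$. For every other triple,*
$$\Gamma_\kappa(x,y)-a_\kappa(u^k)\le\tfrac14\big(1-\tfrac1{1600}\big)^k+2000\,\xi .$$

*(b) The output gives a solution from exactly $\mu_0$ to exactly $\mu_1$, with cost at most $\mathcal V+\epsilon M$. The algorithm solves $O(N_0N_1\epsilon^{-1/2}\log^2(2/\epsilon))$ problems (3) and (5), and one linear program with $N_0+N_1$ marginal constraints.*

*(c) For piecewise constant instances, it runs in time polynomial in the input length and $1/\epsilon$.*

No controllability or strict feasibility is required. The numerical constants have not been optimized.

**Remark 1.** For a nonlinear system (1) under H1, the accuracy in (b) is obtained from $N_0N_1e^{O(\epsilon^{-1/2})}$ problems (3), provided these are solved globally.

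Indeed, suppose $j(v)\le2$. By (9) below, $\|v\|^2\le4$, and the profile of $v$ is convex, 2-Lipschitz and takes values in $[\frac12,1]$. Such profiles can be covered by $e^{O(\xi^{-1/2})}$ sets of diameter $\xi$ in the supremum norm [13]. From each set, pick a profile whose $\int h'^2$ is within $\xi$ of the infimum over that set, and solve (3) with the corresponding $\omega=r^2$. One of the resulting inputs has $j\le j(v)+9\xi$. The proof of (b) then applies unchanged.

For piecewise constant instances with $w\equiv0$, the exact value can be computed in polynomial time by quadratic and linear programming [14]. With free growth this is no longer so.

**Theorem 3.** *Unless P = NP, no algorithm computes $\mathcal V$ to within $\epsilon$, for piecewise constant instances satisfying H1, in time polynomial in the input length and $\log(1/\epsilon)$. This holds for two unit Dirac masses in $\mathbb R^2$, with the input dimension $m$ unrestricted.*

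## VI. Constrained Growth

When the input drives the growth rate, mass can no longer die and be born at a fixed price. The next theorem shows that the problem then becomes intractable.

Its second part uses the gap exponential time hypothesis (Gap-ETH) [15], [16]. This hypothesis asserts that there are constants $\vartheta,D>0$ with the following property. Among 3-CNF formulas with $N$ variables and at most $DN$ clauses, no algorithm running in time $2^{o(N)}$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\vartheta$ of the clauses.

**Theorem 4.** *Consider feasible piecewise constant instances satisfying H2, with two unit Dirac masses, a scalar input, and*
$$\dot x=B(t)u,\qquad w=g(t)u,\qquad |u|\le\bar u(t).$$

*(a) For every fixed $k$, approximating $\mathcal V$ within a factor $2^{n^k}$ is NP-hard.*

*(b) Under Gap-ETH, no constant factor can be achieved in time $2^{o(R)}$ times a polynomial in the input length.*

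Thus, unless P = NP, no method solves the HJB dual of [6] in polynomial time in general, even for linear dynamics. The next result matches the exponent in (b) up to a logarithm, when complexity is counted in convex subproblems.

**Theorem 5.** *Assume H2, a linear system, marginals with $N_0,N_1$ atoms, and $\mathcal V<\infty$. Let $\epsilon\in(0,1]$. By solving at most $N_0N_1(5R/\epsilon)^{\lceil6R\rceil}$ convex optimal control problems and one linear program, one obtains a solution from $\mu_0$ to a measure $\mu_1'$ such that*
$$e^{-\epsilon}\mu_1\le\mu_1'\le e^\epsilon\mu_1,\qquad \text{cost}\le(1+\epsilon)\mathcal V+\epsilon|\mu_0|.$$

The proof shows that a particle has at most $\lceil6R\rceil$ non-convex directions. These are then searched on a grid, as in Vavasis's scheme for indefinite quadratic programs [17].

## VII. Conclusion

For linear dynamics, the WFR cost and finitely supported marginals, the difficulty of dynamical UOT depends on how growth is constrained. Free growth leads to a hidden convexity and to a globally convergent algorithm without a state grid. Growth tied to the input leads to NP-hardness, although constraint sets of fixed radius remain tractable. State-dependent running costs, hardness for time-invariant systems, and a polynomial bound in Remark 1 are left open.

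## Appendix

### Preliminaries

Let $v\in L^2$. The functional in (7) is strictly convex and coercive in $h$, so the profile exists and is unique. It solves $h''=|v|^2h$. It is non-negative, because $|h|$ has the same energy, and it is therefore convex. A zero would force $h=h'=0$ at that point and hence $h\equiv0$. Thus $0<h\le1$.

Integration by parts gives the first two identities below. The inequality follows because the Dirichlet Green function of $-d^2/d\tau^2$ satisfies $G(\tau,s)\le\tau(1-\tau)$:
$$j=h'(1)-h'(0)=\int|v|^2h,\qquad h(\tau)\ge1-j\,\tau(1-\tau). \tag{9}$$
Since $h\le1$, we have $|j(v)-j(\tilde v)|\le\int\big||v|^2-|\tilde v|^2\big|$. In particular, $j$ is continuous.

For complex $\psi\in H^1$ with $|\psi(0)|=|\psi(1)|$, integration by parts and (9) give
$$\int|(h\psi)'|^2+\int|\psi|^2d\nu=\int h^2|\psi'|^2+j\,|\psi(0)|^2. \tag{10}$$

We also need the dependence on $\kappa$ for a fixed $u$. Let $\varphi_0,\varphi_1$ solve $\ddot\varphi=|u|^2\varphi$ with boundary values $(1,0)$ and $(0,1)$. Both are non-negative and convex. Their Wronskian is constant, so $\gamma:=\dot\varphi_1(0)=-\dot\varphi_0(1)$, and $\gamma\in[0,1]$ by convexity. The minimal energy equals $[r\dot r]_0^1$, which gives
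$$a_\kappa(u)=\gamma-\tfrac12(\alpha/\kappa+\beta\kappa), \tag{11}$$
where
$$\alpha=-\dot\varphi_0(0)-1=\int(1-t)|u|^2\varphi_0\ge0,\qquad \beta=\dot\varphi_1(1)-1=\int t|u|^2\varphi_1\ge0 .$$

### Proof of Lemma 1

We use the superposition principle of [18, Theorem 1.1]. It concerns a narrowly continuous non-negative solution of $\partial_t\mu+\nabla\cdot(\mu V)=w\mu$ on the closure of a bounded domain, with no boundary flux and with Borel coefficients satisfying $\iint(|V|^2+w^2)\,d\mu_t\,dt<\infty$. It states that $\mu_t=\int\varrho(t)\delta_{x(t)}\,d\sigma$, where $\sigma$-a.e. curve satisfies $\dot\varrho=w(t,x)\varrho$ a.e., and $\dot x=V(t,x)$ a.e. on $\{\varrho>0\}$.

Apply this on a large ball, and put $r=\sqrt\varrho$ and $u(t)=u(t,x(t))$. Finite cost gives $\int\varrho w^2dt<\infty$ for $\sigma$-a.e. curve. Hence $r\in H^1$ and $\dot r^2=\varrho w^2/4$. The first claim follows from Fubini's theorem.

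For the converse, let $(u,w)(t,x)$ be the mean of $(u(t),2\dot r/r)$ given $x(t)=x$, under the measure $r(t)^2d\sigma$. This mean lies in $F(t)$ by convexity. Equation (2) holds because $f$ is affine in $u$. Jensen's inequality bounds the cost. ∎

### Proof of Lemma 2

Take a solution with finite cost, and its measure $\sigma$ from Lemma 1. If $r$ vanishes somewhere, then $E\ge\int\dot r^2\ge r(0)^2+r(1)^2$. Otherwise $u\in\mathcal U$, and by homogeneity
$$E\ge r(0)^2+r(1)^2-2r(0)r(1)\,a_\kappa(u),\qquad \kappa=r(1)/r(0).$$
Restrict $r(0)r(1)\sigma$ to the arcs of the second kind, and push it forward by $(x(0),u,\kappa)$. The result is a plan $\pi$, and the cost is at least $M-2\int a_\kappa\,d\pi$.

Conversely, take a plan and delete the part where $a_\kappa\le0$. On the remaining part $j<2$, so (9) gives $\|u\|_{L^1}=\|v\|_{L^1}\le2$. By Gronwall's inequality, the trajectories stay in a compact set. Equip them with the solutions of (5).

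Let the unused part of $\mu_0$ follow the zero input with $r=1-t$. Let the unused part of $\mu_1$ be reached with zero input and $r=t$. Each of these arcs has energy 1. The total energy is $M-2\int a_\kappa\,d\pi$, and Lemma 1 applies. ∎

### Proof of Lemma 3

Replacing $\eta$ by $-\eta$ if necessary, choose $\tau_1\le\tau_2$ with $\eta(\tau_1)=c+b$ and $\eta(\tau_2)=c-b$. Define
$$\psi=\begin{cases}\sqrt3\,b+i(\eta-c)&\text{on }[0,\tau_1],\\ e^{i\pi/3}\big(\sqrt3\,b-i(\eta-c)\big)&\text{on }[\tau_1,\tau_2],\\ e^{2i\pi/3}\big(\sqrt3\,b+i(\eta-c)\big)&\text{on }[\tau_2,1].\end{cases}$$
The pieces agree at $\tau_1$ and $\tau_2$, where their values are $2be^{i\pi/6}$ and $2be^{i\pi/2}$. Thus $\psi\in H^1$, with
$$|\psi'|=|\eta'|,\qquad|\psi|^2=3b^2+(\eta-c)^2,\qquad\psi(1)=e^{2i\pi/3}\psi(0).$$
Since $h(0)=h(1)=1$,
$$\int|(h\psi)'|^2\ge|\psi(1)-\psi(0)|^2=3|\psi(0)|^2 .$$
Substituting this into (10) gives (8). ∎

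### Proof of Theorem 1 and Corollary 1

By (7), the threshold $a_\kappa=-\frac12$ corresponds to $j=3$, and $1+2a_\kappa=3-j$.

*Step 1: Second variation.* Fix $v,\delta\in L^2$. Let $j'$ and $j''$ denote the derivatives of $j(v+\theta\delta)$ at $\theta=0$. Write a competitor in (7) as $h(1+\chi)$ with $\chi\in H^1_0$. By (10),
$$j(v+\theta\delta)=j+\min_\chi\int h^2\Big(\chi'^2+(1+\chi)^2\big(2\theta\,v\cdot\delta+\theta^2|\delta|^2\big)\Big).$$
The minimizer solves a coercive linear equation whose coefficients are polynomial in $\theta$. It is therefore smooth in $\theta$, and equals $\theta\eta+O(\theta^2)$ in $H^1_0$ for some $\eta$. Hence
$$j'=2\int h^2v\cdot\delta,\qquad \tfrac12j''=\int h^2\eta'^2+\|h\delta\|^2+4\int h^2\eta\,v\cdot\delta .$$
Let $b,c$ be as in Lemma 3, and put $S=\int(\eta-c)^2d\nu$. Splitting $\eta=(\eta-c)+c$ and using the Cauchy–Schwarz inequality, we get
$$\tfrac12j''\ge\int h^2\eta'^2+\|h\delta\|^2-4\sqrt S\,\|h\delta\|+2cj'. \tag{12}$$

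*Step 2: Concavity along segments.* Suppose $j<3$. We have $|\eta-c|\le b$, and $|c|\le b$ because $\eta(0)=0$. So (8) gives $\int h^2\eta'^2\ge4S+4(3-j)c^2$. By (12),
$$\tfrac12j''\ge\big(2\sqrt S-\|h\delta\|\big)^2+4(3-j)c^2+2cj'\ge-\frac{j'^2}{4(3-j)} .$$
This is exactly the inequality $(\sqrt{3-j})''\le0$. Thus $\sqrt{3-j}$ is concave on every segment contained in $\{j<3\}$.

*Step 3: Convexity of the domain.* Let $j(v_0),j(v_1)\le c_0<3$. For $s\in[0,1]$, let $\phi(s)$ be the maximum of $j$ on the segment $[sv_0,sv_1]$. The function $\phi$ is continuous, and $\phi(0)=0$.

Clearly $j(sv_i)\le j(v_i)\le c_0$. By Step 2, $\phi(s)<3$ therefore implies $\phi(s)\le c_0$. So $\phi$ takes no value in $(c_0,3)$, and $\phi(1)\le c_0$. This proves the first assertion of Theorem 1.

*Step 4: Sharpness.* Fix a unit vector $e$ and, for small $\iota>0$, set
$$v_{s,k}=\iota^{-1/2}\big(s\,1_{[0,\iota]}+k\,1_{[1/2,\,1/2+\iota]}\big)e .$$
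This is linear in $(s,k)$. The profiles are bounded in $H^1$, hence equicontinuous. As $\iota\to0$,
$$j(v_{s,k})\to s^2+\min_\rho\big(4(1-\rho)^2+k^2\rho^2\big)=s^2+q(k),\qquad q(k)=\frac{4k^2}{4+k^2}.$$
We have $q(2)=2$, $q'(2)=1$ and $q''(2)=-\frac12$. For any $c_0>3$, it follows that $\sqrt{c_0-q(k)}$ has a positive second derivative at $k=2$. There are thus two points with $s^2+q(k)<c_0$ whose midpoint has $s^2+q(k)>c_0$. These strict inequalities persist for small $\iota$. So $\{j<c_0\}$ is not convex, and Theorem 1 is proved.

*Step 5: Strong convexity.* Suppose $j\le\frac52$. Then $|\nu|\le\frac52$, so $S\le\frac52b^2$. Now (8) gives
$$\int h^2\eta'^2\ge4S+\tfrac32b^2+\tfrac12c^2\ge\tfrac92S+\tfrac34c^2 .$$
Inserting this into (12) and minimizing over $S$ and $c$ yields $\frac12j''\ge\frac19\|h\delta\|^2-\frac43j'^2$. By (9), $h\ge\frac38$. Therefore
$$(e^{3j})''\ge\tfrac3{32}\,e^{3j}\|\delta\|^2\qquad\text{on }\{j\le\tfrac52\}. \tag{13}$$

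*Step 6: The corollary.* For a linear system, the set $\{(x,y,u):u\in\mathcal K(x,y)\}$ is convex. Items 1 and 2 then follow from Theorem 1.

For item 3, identify $\mathcal K(x,y)$ with its image under $u\mapsto v$. Its intersection with $\{j\le\frac52\}$ is non-empty, closed and convex. By (13), $e^{3j}$ is strongly convex on this set. Being continuous, it has a unique minimizer there. ∎

### Proof of Theorem 2

*(a)* We work in the variables $(v,h)$. Let $j^*$ be the infimum of $j$ on $\mathcal K(x,y)$. When $j^*<\frac52$, let $v^*$ be the minimizer.

The initial profile satisfies $h_0^2=(1-\tau)^2+\tau^2=1-2\tau(1-\tau)$. Since $h_0'^2=2-h_0^{-2}$, we have $\int h_0'^2=2-\pi/2$.

If $j^*\le2$, then (9) shows that the profile $h^*$ of $v^*$ satisfies $h^*\ge h_0^2$. Hence
$$\int h_0^2|v^*|^2\le\int h^*|v^*|^2=j^* .$$
The value in step 1 of the algorithm is then at most $(1+\xi)j^*$, so the triple is kept. This proves the claim about discarded triples.

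Consider a triple that is kept, and put $g_k=j(v^k)-j^*$. Using $h_0$ as a competitor in (7) gives
$$j(v^0)\le2-\tfrac\pi2+2(1+\xi)<2.43 .$$
Moreover $g_0<0.43$. If $j^*>2$, this is immediate. If $j^*\le2$, it follows from $j(v^0)\le2-\pi/2+(1+\xi)j^*$.

Now let $v$ be an iterate with profile $h$, with $j(v)\le\frac52$ and with $g=j(v)-j^*\le\frac12$. Put $\delta=v^*-v$. On the segment from $v$ to $v^*$ we have $j^*\le j\le\frac52$. Taylor's formula and (13) give
$$e^{3j^*}\ge e^{3j(v)}(1+3j')+\tfrac3{64}e^{3j^*}\|\delta\|^2 .$$
Since $1-e^{-3g}\ge3ge^{-3g}$ and $e^{-3g}>\frac15$, we obtain
$$-j'\ge\tfrac15\big(g+\tfrac1{64}\|\delta\|^2\big).$$
With $\theta=1/320$, it follows that
$$\int h^2|v+\theta\delta|^2\le\int h^2|v|^2+\theta j'+\theta^2\|\delta\|^2\le\int h^2|v|^2-\frac g{1600}.$$

The input $v+\theta\delta$ is feasible. So the next iterate $v^+$ satisfies $\int h^2|v^+|^2\le(1+\xi)\int h^2|v+\theta\delta|^2$. Using $h$ as a competitor for $v^+$, and $\int h^2|v|^2\le\frac52$, we get
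$$g_{k+1}\le\big(1-\tfrac1{1600}\big)g_k+\tfrac52\xi .$$
In particular $g_k\le\max(g_0,0.04)$, so the conditions $j\le\frac52$ and $g\le\frac12$ persist. Summing the recursion and using (7) proves (a).

*(b)* Take any plan $\pi$. Since $\kappa+\kappa^{-1}\ge2$, we have $|\pi|\le M/2$. We modify $\pi$ in three steps and bound the loss in $\int a_\kappa\,d\pi$.

First, delete the gains outside $[\epsilon/6,6/\epsilon]$. By (6) and $a_\kappa\le1$, the loss is at most $\epsilon M/6$.

Second, let $\kappa=e^s$ lie between consecutive grid points $e^{s_0}$ and $e^{s_1}$. Put $\Delta=s_1-s_0\le\sqrt\epsilon$. Keep the input, and replace the gain by these two gains, with weights
$$p_0=\frac{\sinh(s_1-s)}{\sinh\Delta},\qquad p_1=\frac{\sinh(s-s_0)}{\sinh\Delta}.$$
Then $p_0e^{\pm s_0}+p_1e^{\pm s_1}=e^{\pm s}$, so (6) is preserved. Also
$$1\ge p_0+p_1\ge\frac1{\cosh(\Delta/2)}\ge1-\frac\epsilon8 .$$
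In (11), only the term $\gamma\in[0,1]$ is affected. The loss is at most $\epsilon M/16$.

Third, delete the discarded triples and replace every other input by the last iterate. By (a), this loses at most $\epsilon/4$ per unit of $\pi$, hence at most $\epsilon M/8$.

The total loss is at most $17\epsilon M/48$. By Lemma 2, the output has cost at most $\mathcal V+\frac{17}{24}\epsilon M$. The count follows from $|\mathcal G|=O(\epsilon^{-1/2}\log(2/\epsilon))$.

*(c)* All iterates have $j\le\frac52$. By (9), $\|u\|_{L^1}\le3$, and $\log r$ is Lipschitz with constant $O(1/\epsilon)$. The same Lipschitz bound holds for the initial $r$. We may therefore use weights that are constant on $O(\epsilon^{-2})$ equal intervals, with rational values of $O(\log(2/\epsilon))$ bits.

Refine this partition by the breakpoints of the data. Averaging an input over each piece preserves feasibility and does not increase the weighted energy. So (3) is a finite rational convex quadratic program, which can be solved exactly in polynomial time [14]. The weights are rounded at every iteration, so bit lengths do not accumulate.

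For a piecewise constant input, (5) is solved by products of $2\times2$ matrices of hyperbolic functions. These can be evaluated to the required accuracy in polynomial time. Finally, round the affinities in the linear program to within $\epsilon/8$. This adds at most $\epsilon M/4$ to the cost, and the constraints remain exact. ∎

### Proof of Theorem 3

Matsui [19] proved that the following problem is NP-hard. One is given a non-empty rational polytope $Q\subset\mathbb R^m$ on which the coordinates $p_1,p_2$ are positive, and must decide whether $\min_Qp_1p_2$ is at most a given rational number.

The product is quasi-concave, so its minimum is attained at a vertex and has polynomial bit length. After rescaling $p_1$, we can therefore compute an integer $G\ge2$ of polynomial bit length such that:

- $G^{-1}\le p_1,p_2\le G$ on $Q$, and $\operatorname{diam}Q\le G$;
- the minimum is at most $1-1/G$ in a yes-instance, and at least $1+1/G$ in a no-instance.

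Fix a rational point $\bar p\in Q$, and put $s=G^{-4}$ and $\iota=s^2$. Define a system in $\mathbb R^2$ as follows.

- On $[0,\iota]$, let $\dot x=(u_1/s,\,0)$ and $U=\mathbb R^m$.
- On $[\iota,1-\iota]$, let $\dot x=-(u_1,u_2)/(s(1-2\iota))$ and $U=s(Q-\bar p)$.
- On $[1-\iota,1]$, let $\dot x=(0,\,u_1/s)$ and $U=\mathbb R^m$.

Let $\mu_0=\delta_0$ and $\mu_1=\delta_{(\bar p_1,\bar p_2)}$. The middle displacement is $(\bar p_1-p_1,\bar p_2-p_2)$ for some $p\in Q$. Every input joining the two atoms thus satisfies
$$\int_0^\iota|u|^2\ge p_1^2,\qquad\int_{1-\iota}^1|u|^2\ge p_2^2 .$$
For each $p\in Q$, a piecewise constant input attains both bounds and has $\int_\iota^{1-\iota}|u|^2\le\iota G^2$.

*No-instances.* By convexity, $\varphi_0(t)\ge1-(1+\alpha)t$. Hence $\alpha\ge(1-\iota)\big(1-(1+\alpha)\iota\big)p_1^2$, which gives
$$\alpha\ge\frac{(1-\iota)^2p_1^2}{1+\iota G^2}.$$
The same bound holds for $\beta$ with $p_2$. Since $\iota=G^{-8}$ and $p_1p_2\ge1+1/G$, we get $\sqrt{\alpha\beta}\ge1$. By (11), $a_\kappa\le1-\sqrt{\alpha\beta}\le0$ for every gain. So $\mathcal V=2$.

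*Yes-instances.* Take a minimizing $p$, its piecewise constant input, and $\kappa=p_1/p_2\in[G^{-2},G^2]$. Then $\ell\le G$ and $|\dot\ell|\le G$. The competitor $h=1$ gives
$$j\le\int\ell^2|u|^2\le2p_1p_2+5G^4\iota .$$
Hence $a_\kappa\ge1/(2G)$. The plan with weight $G^{-2}$ on this triple shows that $\mathcal V\le2-G^{-3}$.

Accuracy $\epsilon=G^{-3}/3$ separates the two cases, and $\log(1/\epsilon)$ is polynomial in the input length. ∎

### Proof of Theorem 4

Take a 3-CNF formula with $N$ variables, all of which occur, and $C$ clauses. Number the literals $1,\dots,2N$, so that $2i-1$ and $2i$ are the $i$th variable and its negation. Let $\Lambda\ge1$ be an integer, and put $d=4\cdot3^\Lambda$.

*Construction.* Divide $[0,1]$ into $P=2N+1+3C\le10C$ equal slots. For each literal in turn, there is one *growth slot*, followed by one *transport slot* for each occurrence of that literal in a clause. A last growth slot ends the horizon.

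- On growth slots, $g=1$ and $\bar u=\Lambda P$.
- On transport slots, $g=0$ and $\bar u=dP$.

Assumption H2 holds with $R=dP$.

Let $z_l$ be the integral of $u$ over the first $l$ growth slots. An arc with unit initial mass has mass $e^{z_l}$ during the transport slots of literal $l$. We impose
$$z_{2N+1}=0,\qquad z_{2i-1}+z_{2i}=-\Lambda\quad(1\le i\le N). \tag{14}$$
For each clause, we also require that the integral of $u$ over its three transport slots equals $d$.

These $n=N+C+1$ conditions have the form $\int B(t)u\,dt=y$, where $B$ is piecewise constant with entries in $\{0,1,2\}$. Take this $B$, together with $\mu_0=\delta_0$ and $\mu_1=\delta_y$. Every arc from $0$ to $y$ has gain one. By Lemma 1, $\mathcal V$ is the infimum of the energy over such arcs with unit initial mass.

*Upper bound.* Given an assignment, set $z_l=-\Lambda$ for true literals and $z_l=0$ for false ones. Use $u=dP$ in one transport slot of each clause, and $u=0$ in the other two. This shows that the instance is feasible.

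If the assignment satisfies the formula, choose the slot of a true literal in each clause. The mass never exceeds one, so
$$\mathcal V\le\tfrac54\Lambda^2P^2+Cd^2Pe^{-\Lambda}\le2Cd^2Pe^{-\Lambda}. \tag{15}$$
Here we used $d^2e^{-\Lambda}\ge16\Lambda^2$ and $P\le10C$.

*Lower bound.* Given an arc, declare true the literal of each variable with the smaller $z_l$, breaking ties arbitrarily. By (14), false literals have $z_l\ge-\Lambda/2$. By the Cauchy–Schwarz inequality, each violated clause contributes at least $e^{-\Lambda/2}d^2P/3$ to the energy. If every assignment violates at least $V$ clauses, then
$$\mathcal V\ge\tfrac13Vd^2Pe^{-\Lambda/2}. \tag{16}$$

*Conclusion.* The ratio of the bounds (16) and (15) is $Ve^{\Lambda/2}/(6C)$.

For (a), take $V=1$, and choose $\Lambda$ polynomial in $n$ so that this ratio exceeds $4^{n^k}$. All data then have polynomial bit length, and an approximation within $2^{n^k}$ decides satisfiability.

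For (b), take $V=\vartheta C$. A constant $\Lambda$ makes the ratio exceed any given constant. Then $R=dP$ is at most a constant times $N$, so time $2^{o(R)}$ would contradict Gap-ETH. ∎

### Proof of Theorem 5

Under H2, the mass of an arc is either identically zero or always positive. We normalize it to $e^{z(t)}$ with $z(0)=0$. Fix a pair of atoms. The pairs $(u,z)$ that join them form a closed bounded convex subset of $L^2\times H^1$. With $Y=(u,\dot z/2)$, we have $|Y|\le R$ and $E=\int e^z|Y|^2$.

Put $K=\lceil6R\rceil\le7R$, $t_k=k/K$ and $\Delta=\epsilon/(6R)$. For $\bar z\in(2\Delta\mathbb Z)^K$, define a *cell* by the convex constraints
$$|z(t_k)-\bar z_k|\le\Delta,\qquad k=1,\dots,K.$$
On $I_k=[t_{k-1},t_k]$, the function $z$ varies by at most $\frac13$. In a non-empty cell, each $\bar z_k$ thus has at most $2R/\epsilon+3\le5R/\epsilon$ possible values given $\bar z_{k-1}$, where $\bar z_0=0$. So at most $(5R/\epsilon)^K$ cells cover all arcs. Within a cell, $|z-\bar z_k|\le\frac12$ on $I_k$.

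Consider the direction of a segment in a cell. Let $\zeta$ and $\delta$ be the corresponding variations of $z$ and $Y$, so that $|\delta|^2\ge\dot\zeta^2/4$. Then
$$E''=\int e^z\big(2|\delta|^2+4\zeta\,Y\cdot\delta+\zeta^2|Y|^2\big)\ge\int e^z\big(\tfrac14\dot\zeta^2-3R^2\zeta^2\big).$$
We also have
$$\int_{I_k}\zeta^2\le\frac2K\zeta(t_k)^2+\frac1{K^2}\int_{I_k}\dot\zeta^2 .$$
Since $e^{-1/2}/4>3e^{1/2}/36$ and $e^{1/2}<2$, these estimates give
$$E''\ge-2R\sum_ke^{\bar z_k}\zeta(t_k)^2 .$$
Consequently, the functional
$$\tilde E=E+R\sum_{k=1}^Ke^{\bar z_k}\big(z(t_k)-\bar z_k\big)^2$$
is convex on the cell. It is continuous, so it has a minimizer, which we call the *representative* of the cell.

Since $\int\dot r^2\le E$, we have $\max e^z\le(1+\sqrt E)^2\le2(1+E)$. Therefore
$$0\le\tilde E-E\le2RK\Delta^2e^{\Delta}(1+E)\le\epsilon(1+E).$$
For any arc of energy $E$ in the cell, the representative thus has energy at most $(1+\epsilon)E+\epsilon$. Their terminal masses differ by a factor of at most $e^{2\Delta}\le e^\epsilon$.

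Now minimize the total energy over non-negative combinations of representatives, with initial measure $\mu_0$ and terminal measure between $e^{-\epsilon}\mu_1$ and $e^\epsilon\mu_1$. This is a linear program. To bound its value, decompose any admissible solution by Lemma 1 and replace each arc by the representative of a cell containing it. The result is feasible for the linear program. Its value is therefore at most $(1+\epsilon)\mathcal V+\epsilon|\mu_0|$, and the converse part of Lemma 1 completes the proof. ∎
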